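\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\head}[1]{\vspace{0.1in}\noindent\textbf{#1}}

\title{Approximate Welfare Implies Approximate Demand:\\ Reductions for Renaming-Closed Valuation Classes\\ with Subadditive Bidders or Logarithmic Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Thomas, and Weinberg introduced bicriterion approximate demand oracles to advise bidders who cannot solve demand queries. They showed that such oracles suffice for good welfare, and that the natural reduction in the opposite direction fails.

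We give a reduction that succeeds. Consider a class of monotone valuations that is closed under renaming, adding, and deleting items, and for which welfare has a poly-time $\alpha$-approximation for a constant $\alpha$. If the class is subadditive, we obtain a randomized poly-time demand oracle with factor $(4+\varepsilon)\alpha$. If the algorithm instead works in markets with $\Omega_\varepsilon(\log m)$ copies of each of the $m$ items, we obtain factor $(1+\varepsilon)\alpha$, and arbitrary complements are allowed.

It follows that, for any class with these closure properties and any polynomially bounded supply $\omega(\log m)$, three numbers coincide: the best constant ratio of a poly-time demand oracle, of a poly-time welfare algorithm, and of a poly-time posted-price mechanism in advised strategies. For subclasses of XOS, supply $\omega(\log\log m)$ suffices. In particular, for submodular bidders with value queries, posted prices with advice come within $\varepsilon$ of the optimal ratio $e/(e-1)$ given $O_\varepsilon(\log\log m)$ copies of each item, and achieve $O(\log\log m)$ with a single copy.
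\end{abstract}

\section{Introduction}\label{sec:intro}

In a combinatorial auction, $m$ items are divided among $n$ bidders with valuations $v_1,\ldots,v_n$, with the aim of maximizing the welfare $\sum_i v_i(S_i)$. Much of the theory assumes that a bidder can answer a \emph{demand query}: given item prices $p$, find a set maximizing $v(S)-p(S)$. For submodular valuations this is NP-hard, and the hardness matters. With demand queries there is a truthful $O(\log\log m)$-approximation~\cite{RS26}. Without them, truthful poly-time mechanisms lose a polynomial factor~\cite{DV16}, although an algorithm can achieve $e/(e-1)$~\cite{Von08}.

Cai, Thomas, and Weinberg~\cite{CTW20} found a way around this barrier. The seller posts prices and supplies \emph{advice}, a poly-time procedure that suggests a set to buy. Bidders are assumed only to do at least as well as the suggestion. The suggestion comes from a bicriterion approximate demand oracle. In the form we use, a \emph{$\gamma$-oracle} returns a set $S$ with
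\begin{equation}\label{eq:oracle}
v(S)-p(S)\ \ge\ \max_T\ \{v(T)/\gamma-p(T)\}.
\end{equation}
They proved that any subclass of XOS with a poly-time $\gamma$-oracle has an $O(\gamma(\log\log m)^3)$-approximation in \emph{implementation in advised strategies}.

How general is this approach? A welfare algorithm sees all the valuations at once and need not use prices. It might well succeed on a class where a lone bidder facing prices can find nothing worth buying. We ask whether this can happen: \emph{does every welfare approximation algorithm yield an approximate demand oracle?}

\head{The Obstacle.} For exact optimization the answer is easy when additive bidders are allowed. A demand query is a two-bidder auction between $v$ and an additive bidder whose values are the prices. As~\cite[Appendix C]{CTW20} observes, this breaks under approximation. The total price of all items may dwarf the utility at stake, and then an approximation algorithm can give everything to the additive bidder. The oracles in~\cite{CTW20} are therefore designed one class at a time.

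\head{Prices as Scarcity.} Our reduction has no additive bidder. It builds a market containing many copies of $v$, each with its items randomly renamed, and expresses the prices through the \emph{number of items available}. Items of similar price are sent to a common pool. Each pool is just large enough for all the copies to buy their own versions of the unknown best set $T$. No allocation can then spend much more than $p(T)$ per bidder. The algorithm must still find value about $v(T)/\alpha$ per bidder, so one of its bundles answers the query.

Below, \emph{supply $B$} means that each item can go to $B$ different bidders; $B=1$ is the standard model. A class is \emph{closed under renaming} if items may be relabeled, deleted, or added with no value. It is \emph{closed under bundling} if items may also be merged. Throughout, $\alpha,\gamma\ge1$ and $\varepsilon>0$ are constants, $C$ is a large constant depending only on $\varepsilon$, the supply $B=B(m)$ is poly-time computable and polynomially bounded, and all procedures may be randomized.

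\begin{theorem}\label{thm:demand}
Let $\V$ be a class of monotone valuations closed under renaming. Suppose that welfare, for any number of bidders from $\V$ and supply $B$, has a poly-time $\alpha$-approximation. Then $\V$ has a poly-time $\gamma$-oracle, where:
\begin{enumerate}
\item[(a)] $\gamma=(1+\varepsilon)\alpha$ if $B\ge C\log m$, or if $\V\subseteq\mathrm{XOS}$ and $B\ge C$;
\item[(b)] $\gamma=(4+\varepsilon)\alpha$ if $B=1$ and $\V$ is subadditive;
\item[(c)] $\gamma=O(\alpha^3\log^4(2\alpha))$ if $B=1$, $\V$ is closed under bundling, and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

For subadditive classes, standard tools turn a $\gamma$-oracle into a $(2+\varepsilon)\gamma$-approximation (Appendix~\ref{app:converse}). So in case (b) the two problems are equivalent up to an absolute constant. With larger supply the return trip loses almost nothing, and posted prices can make it.

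\begin{theorem}\label{thm:prices}
Let $\V$ be a class of monotone valuations, closed under renaming, with a poly-time $\gamma$-oracle. There is a poly-time posted-price mechanism whose approximation ratio in implementation in advised strategies is:
\begin{enumerate}
\item[(a)] $(1+\varepsilon)\gamma$ if $B\ge C\log m$, or if $\V\subseteq\mathrm{XOS}$ and $B\ge C\log\log m$;
\item[(b)] $O(\gamma\log\log m)$ if $B=1$ and $\V\subseteq\mathrm{XOS}$.
\end{enumerate}
\end{theorem}

As in~\cite{CTW20}, our mechanisms first learn the scale of the values from a second-price auction on a sample of bidders. In (b), each purchase is carried out only with a fixed probability. Together the two theorems give an exact statement.

\begin{corollary}\label{cor:equal}
Let $\V$ be a class of monotone valuations closed under renaming. Let $B=\omega(\log m)$, or let $\V\subseteq\mathrm{XOS}$ and $B=\omega(\log\log m)$. The infimum of the constant ratios achievable in poly-time is the same for (i) demand oracles, (ii) welfare algorithms with supply $B$, and (iii) posted-price mechanisms with supply $B$ in advised strategies.
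\end{corollary}

For submodular valuations given by value oracles, the first number is $e/(e-1)$~\cite{HFWK19,BF22}, so the other two are as well. We do not obtain a constant-factor mechanism for $B=1$.

\subsection{Roadmap}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:reduction} gives the reduction and proves Theorem~\ref{thm:demand}(a,b). Section~\ref{sec:prices} describes the mechanism and analyzes it for logarithmic supply. The finer price rule for XOS bidders is deferred to Appendix~\ref{app:xos}. Section~\ref{sec:beyond} treats complements in unit supply, proving Theorem~\ref{thm:demand}(c) and giving an application to hardness.

\subsection{Discussion and Related Work}

\head{Demand versus Welfare.} Demand queries separate over the dual of the configuration LP~\cite{NS06}, and approximate separation gives approximate solutions~\cite{CV02}. Roughgarden and Talgam-Cohen~\cite{RT15} use reductions from welfare to demand to rule out market equilibria. Theorem~\ref{thm:demand} goes in the other direction. Lower bounds for particular classes, such as~\cite{MSV08}, also place many copies of a hard valuation in one market. Their constructions know the hidden good sets and can align them. Our reduction must work without that knowledge.

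\head{Approximate Demand Oracles.} A $\gamma$-oracle is a $(1/\gamma,1/\gamma)$-approximate demand oracle in the terminology of~\cite{CTW20}. Conversely, a $(c,d)$-approximate oracle is a $\max\{1/c,1/d\}$-oracle. Guarantees of this form for submodular functions appear in~\cite{SVW17,HFWK19} and are also used in contract design~\cite{DEFK23}.

\head{Posted Prices in Unit Supply.} With exact demand queries, the truthful ratio for XOS bidders has improved from $O((\log\log m)^3)$~\cite{AS19} to $O((\log\log m)^2)$~\cite{AKS21}, and recently to $O(\log\log m)$ by Rubinstein and Singla~\cite{RS26}. Our XOS price rule adapts their idea of calibrating each item's price against a logarithmic number of thresholds. Theorem~\ref{thm:prices}(b) matches their bound using only approximate demand. Carrying out purchases with small probability is due to Krysta and V\"ocking~\cite{KV12}.

\head{Larger Supply.} With logarithmic supply and exact optimization, near-optimal truthful mechanisms are known~\cite{LS11,KRTV14}. Our rule for that regime is the familiar multiplicative update~\cite{BGN03,AD15,GM16}, and we check that it tolerates advised behavior. To our knowledge, the guarantee for supply $O_\varepsilon(\log\log m)$ is new even with exact demand queries, where it gives a universally truthful $(1+\varepsilon)$-approximation for XOS bidders.

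\head{Solution Concepts.} Implementation in advised strategies is essentially the algorithmic implementation of Babaioff, Lavi, and Pavlov~\cite{BLP09}; see~\cite{CTW20}. In our mechanisms a bidder moves at most once and sends one number or one bundle. The welfare algorithm appears only inside the advice, which the bidder runs on her own valuation.

\section{Valuation Classes, Oracles, and Advice}\label{sec:prelim}

A \emph{valuation} on a finite item set $M$ is a monotone function $v:2^M\to\mathbb{Q}_{\ge0}$ with $v(\emptyset)=0$. It is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$, and \emph{XOS} if it is a maximum of nonnegative additive functions. An allocation with supply $B$ is a list of sets $S_1,\ldots,S_n$ in which each item appears at most $B$ times. An $\alpha$-approximation has expected welfare at least $\opt/\alpha$. Welfare guarantees are required only for sufficiently large $m$.

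\begin{definition}[Renaming and Bundling]
For a valuation $v$ on $M$ and a partial map $\pi$ from $M$ to a finite set $U$, let $v^\pi(S)=v(\pi^{-1}(S))$ for $S\subseteq U$. A class $\V$ is \emph{closed under renaming} if $v^\pi\in\V$ whenever $v\in\V$ and $\pi$ is injective. It is \emph{closed under bundling} if this holds for every partial map $\pi$.
\end{definition}

Coverage, budget-additive, submodular, XOS, and subadditive valuations have both properties. Theorem~\ref{thm:demand}(a) needs some such assumption. If every valuation is zero on sets that miss item $1$, then welfare is maximized by giving everything to the $B$ highest bidders, however hard demand may be.

Valuations are presented either by value oracles or by descriptions from which values can be computed in poly-time. Values have a known polynomial bound on their bit length, and a presentation of $v^\pi$ must be computable in poly-time from one of $v$. Our results hold in both models.

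\begin{definition}[Oracle]
A \emph{$\gamma$-oracle} for $\V$ takes $v\in\V$ and prices $p\ge0$, and returns a set satisfying~\eqref{eq:oracle} with probability at least $1/2$.
\end{definition}

Repeating the oracle and keeping the best set makes its failure probability exponentially small.

\begin{definition}[Advice~\cite{CTW20}]
\emph{Advice} maps a valuation, a state of the mechanism, and a tentative action to an action. For each valuation it therefore maps strategies to strategies. It is \emph{useful} if this map is idempotent and sends every strategy either to itself or to one that dominates it. (Domination means that expected utility is never lower, and is higher against some strategies of the others.) A bidder \emph{follows advice} if her strategy is a fixed point of the map.

A mechanism has ratio $\alpha$ in \emph{implementation in advised strategies} if there is useful advice such that expected welfare is at least $\opt/\alpha$ whenever all bidders follow it. It is \emph{poly-time} if both the mechanism and the advice are.
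\end{definition}

\section{Approximate Demand from Approximate Welfare}\label{sec:reduction}

Fix a query $(v,p)$ on a set $M$ of $m$ items. By adding worthless items we may take $m$ to be large. Fix a constant $\delta\le1/2$ with $1/\delta$ an integer. The first step is to guess roughly how the best set divides its spending among price ranges.

\begin{definition}[Profile]
A \emph{profile} consists of disjoint sets $M_0,\ldots,M_L\subseteq M$ and integers $0\le d_h\le|M_h|$. Its \emph{cost} is $\sum_h d_h\bar p_h$, where $\bar p_h$ is the highest price in $M_h$ (zero if $M_h$ is empty). It \emph{covers} $T$ if $T\subseteq\bigcup_hM_h$ and $|T\cap M_h|\le d_h$ for all $h$.
\end{definition}

Guessing each $d_h$ separately would take superpolynomial time. We instead guess shares of the total price, as Chekuri and Khanna do for multiple knapsack~\cite{CK05}.

\begin{lemma}\label{lem:profiles}
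In poly-time one can list profiles such that every $T\subseteq M$ is covered by a listed profile of cost at most $(1+6\delta)p(T)$.
\end{lemma}
\begin{proof}
One profile, which takes all the free items, handles $p(T)=0$. Otherwise, some number $b=2^ap_j$ with $j\in M$ and $0\le a\le\lceil\log_2m\rceil$ satisfies $p(T)\le b\le2p(T)$. We try every such $b>0$. Put $L=\lceil\log_{1+\delta}(m/\delta)\rceil$ and $b_h=b(1+\delta)^{-h}$, and let
\[
M_0=\{j:p_j\le b_L\},\qquad M_h=\{j:b_h<p_j\le b_{h-1}\}\quad(1\le h\le L).
\]
For every nonnegative integer vector $(y_1,\ldots,y_L)$ with sum at most $L/\delta+L$, list the profile with $d_0=|M_0|$ and $d_h=\min\{|M_h|,\lfloor y_h\delta b/(Lb_h)\rfloor\}$. There are at most $2^{L/\delta+2L}$ such vectors, which is polynomial in $m$.

For the correct $b$, take $y_h=\lceil|T\cap M_h|\,b_hL/(\delta b)\rceil$. Since $\sum_{h\ge1}|T\cap M_h|b_h\le p(T)\le b$, this vector is listed. Its profile covers $T$, and $\sum_{h\ge1}d_hb_h\le p(T)+\delta b$. The set $M_0$ contributes at most $mb_L\le\delta b$ to the cost. The cost is therefore at most $(1+\delta)(p(T)+\delta b)+\delta b\le(1+6\delta)p(T)$.
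\end{proof}

\head{The Market of a Profile.} Fix a rational constant $\theta\in(0,1)$, the \emph{load}. Let $K$ be $m$ times the denominator of $\theta$. To avoid confusion we call the items of the new market \emph{slots}.
\begin{enumerate}
\item For each $h$, create a pool $U_h$ of $Kd_h$ slots. Add worthless slots to bring the total to $Km$. Give every slot supply $B=B(Km)$.
\item Create $n=\theta KB$ bidders. Independently for each bidder $i$ and each $h$ with $d_h\ge1$, let $\pi_i$ map $M_h$ into $U_h$ by a uniformly random injection. This is possible because $Kd_h\ge m$. Leave $\pi_i$ undefined elsewhere.
\item Give bidder $i$ the valuation $v^{\pi_i}\in\V$.
\end{enumerate}
An allocation $A_1,\ldots,A_n$ in this market gives sets $S_i=\pi_i^{-1}(A_i)\subseteq M$, and its welfare is $\sum_iv(S_i)$. Each slot is used at most $B$ times and each $\pi_i$ is injective, so
\begin{equation}\label{eq:cost}
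\frac1n\sum_ip(S_i)\ \le\ \frac Bn\sum_hKd_h\bar p_h\ =\ \frac{\text{cost of the profile}}{\theta}.
\end{equation}

Next we show that the market has high welfare. Suppose the profile covers $T$. Let each bidder $i$ request $\pi_i(T)$, and give her each requested slot that fewer than $B$ other bidders request. This \emph{planted allocation} is feasible and has welfare at most $nv(T)$. We use it only in the analysis. Say that bidder $i$ \emph{loses} $j\in T$ if she does not receive $\pi_i(j)$. Let $T(\theta)$ be the random set obtained by deleting each item of $T$ independently with probability $\theta$.

\begin{lemma}\label{lem:planted}
In the planted allocation:
\begin{enumerate}
\item[(i)] each bidder loses each item of $T$ with probability at most $e^{-(1-\theta)^2B/2}$;
\item[(ii)] if $B=1$, each bidder has expected value at least $\E[v(T(\theta))]$.
\end{enumerate}
\end{lemma}
\begin{proof}
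The other bidders request any given slot independently, each with probability at most $1/K$. Their number has mean at most $\theta B$, and the Chernoff bound gives (i).

For (ii), fix the maps of the other bidders. They request at most $(n-1)d_h$ slots of $U_h$. Reveal $\pi_i(j)$ for $j\in T$ one item at a time. When $j\in M_h$ is revealed, its image is uniform over at least $(K-1)d_h$ slots. Whatever happened earlier, it is lost with probability at most $(n-1)/(K-1)\le\theta$. So the set of items she keeps can be coupled to contain $T(\theta)$, and monotonicity gives (ii).
\end{proof}

\begin{proposition}\label{prop:reduction}
Let $\V$ be closed under renaming and have a poly-time $\alpha$-approximation with supply $B$. Let $\beta\in(0,1]$ be a constant. Suppose that at load $\theta$ the planted allocation has expected welfare at least $\beta nv(T)$, for every $v\in\V$, every $T$, and every profile covering $T$. Then $\V$ has a poly-time $\gamma$-oracle with
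\[
\gamma=\frac{1+6\delta}{(1-\delta)^2}\cdot\frac{\alpha}{\beta\theta}.
\]
\end{proposition}
\begin{proof}
For each profile of Lemma~\ref{lem:profiles}, build its market and run the welfare algorithm, repeating this $\lceil\alpha/(\delta^2\beta)\rceil$ times independently. Return the set of highest utility among $\emptyset$ and all the sets $S_i$ obtained.

Let $T$ maximize $v(T)/\gamma-p(T)$. If $v(T)=0$, then $\emptyset$ is good enough. Otherwise consider one run on the profile that Lemma~\ref{lem:profiles} provides for $T$. A random variable in $[0,1]$ with mean at least $\mu$ is at least $(1-\delta)\mu$ with probability at least $\delta\mu$. Applied to the planted allocation, this shows that the market has $\opt\ge(1-\delta)\beta nv(T)$ with probability at least $\delta\beta$. Applied to the algorithm on any such market, it gives welfare at least $(1-\delta)\opt/\alpha$ with probability at least $\delta/\alpha$. Both events occur in some run with probability at least $1-1/e$.

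In that run, by~\eqref{eq:cost}, the average utility of the sets $S_i$ is at least
\[
\frac{(1-\delta)^2\beta}{\alpha}\,v(T)-\frac{1+6\delta}{\theta}\,p(T)
=\frac{1+6\delta}{\theta}\Big(\frac{v(T)}{\gamma}-p(T)\Big).
\]
The quantity in parentheses is nonnegative by the choice of $T$, and the factor before it exceeds one. So the returned set satisfies~\eqref{eq:oracle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:demand}(a,b)]
For (a), take $\theta=1-\delta$. If $B\ge2\delta^{-2}\ln(m/\delta)$, then by Lemma~\ref{lem:planted}(i) a given bidder loses nothing with probability at least $1-\delta$. If $v$ is XOS and $B\ge2\delta^{-2}\ln(1/\delta)$, she keeps each item with probability at least $1-\delta$. She then keeps in expectation at least a $1-\delta$ fraction of the additive function that attains $v(T)$. In both cases we may take $\beta=1-\delta$, which gives $\gamma=(1+O(\delta))\alpha$.

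For (b), take $\theta=1/2$. The set $T(1/2)$ and its complement in $T$ have the same distribution, so subadditivity gives $\E[v(T(1/2))]\ge v(T)/2$. By Lemma~\ref{lem:planted}(ii) we may take $\beta=1/2$, which gives $\gamma=(4+O(\delta))\alpha$.
\end{proof}

\section{Welfare Guarantees that Match the Oracle}\label{sec:prices}

\subsection{The Mechanism and Its Advice}\label{sec:template}

Fix a constant $\delta\le1/20$ with $1/\delta$ an integer, and let $k=\lceil2\delta^{-1}\ln(1/\delta)\rceil$. Assume that $m\ge\max\{\gamma,16\}$ and $B\ge\max\{k,4/\delta\}$. (Unit supply is handled in Appendix~\ref{app:unit}.) If $n\le B$, give everyone everything. Otherwise set
\[
s=\lceil\delta n\rceil,\qquad\tau=n-2s\ge(1-3\delta)n,\qquad\rho=(1-\delta)B/n<1,
\]
and proceed as follows.
\begin{enumerate}
\item Choose $s$ bidders at random. Sell them one copy of the grand bundle $M$ in a second-price auction with random tie-breaking; they then leave. Let $\psi$ be the highest bid, or the smallest positive representable value if all bids are zero.
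\item At each step $t=1,\ldots,\tau$, post prices $p^t$ on the items still in stock. Draw a bidder $i_t$ uniformly from those not yet chosen. She buys a set $S_t$ at these prices and leaves.
\end{enumerate}
The remaining bidders receive nothing. The price rules, given below, aim to sell each item at rate $\rho$ per step.

In the auction, the advice replaces any bid by $v(M)$. At a posted-price step, it runs the oracle on the items in stock, amplified to fail with probability at most $\delta$. It then returns the best of the tentative set, the empty set, and the oracle's set, keeping the tentative set in a tie. The mechanism draws the oracle's coins after drawing $i_t$ and records them in the state, so the advice itself is deterministic.

\begin{lemma}\label{lem:advice}
This advice is useful.
\end{lemma}
\begin{proof}
It is clearly idempotent. A bidder moves at most once, and at that move the advice never lowers her utility. Suppose that it changes her action at some state. That state is reached with positive probability under some strategies of the others. At a posted-price step the change is a strict improvement. In the auction, let the other sampled bidders all submit her tentative bid $b\ne v(M)$. Bidding $b$ then wins at price $b$ with probability strictly between $0$ and $1$, which is strictly worse than bidding $v(M)$.
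\end{proof}

From now on all bidders follow advice and $\opt>0$, so that $\psi\le\opt$. Write $u_t=v_{i_t}(S_t)-p^t(S_t)$. We replace $\gamma$ by $\gamma/(1-\delta)$ to absorb failures of the oracle. Then, for every set $T$ of items in stock,
\begin{equation}\label{eq:advised}
u_t\ge0\quad\text{and}\quad\E[u_t\mid\text{history before step }t,\ i_t]\ \ge\ v_{i_t}(T)/\gamma-p^t(T).
\end{equation}
We assume nothing else about the purchases.

Call a bidder \emph{heavy} if $v_i(M)>\psi$. Only a heavy bidder can buy an item priced above $\psi$. Let $G$ be the event that there are at most $k$ heavy bidders; it is determined by the auction. It holds whenever the sample contains one of the $k$ bidders with the highest values for $M$, so $\Pr[\neg G]\le(1-\delta)^k\le\delta^2$.

Before step $t$, the bidders not yet chosen form a uniformly random set of size $r_t\ge\delta n$. Thus $i_t$ is uniform overall, and it takes each value with probability at most $1/(\delta n)$ given the history. For numbers $a_i\ge0$ and any event $H$ determined before step $t$, it follows that
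\begin{equation}\label{eq:event}
\E[\one_H\,a_{i_t}]\ \ge\ \Big(1-\frac{\Pr[\neg H]}{\delta}\Big)\cdot\frac1n\sum_ia_i.
\end{equation}
We also use the fact that Chernoff bounds hold for sampling without replacement~\cite{Hoe63}.

Fix an optimal allocation $O_1,\ldots,O_n$, and call $i$ an \emph{owner} of $j$ if $j\in O_i$. When discussing a single item, we write $p_t$ for its price, $x_t\in\{0,1\}$ for whether it lies in $S_t$, and $\sigma_t=x_t-\rho$. Its \emph{excess} is $\Gamma_t=\sum_{t'\le t}\sigma_{t'}$. Its sales through step $t$ number at most $(1-\delta)B+\Gamma_t$, and
\begin{equation}\label{eq:variation}
\Lambda_t:=\sum_{t'\le t}|\sigma_{t'}|\ \le\ \Gamma_t+2B.
\end{equation}

\subsection{Logarithmic Supply}

\begin{proposition}\label{prop:log}
For monotone valuations and $B\ge C_\delta\log m$, there is a poly-time price rule under which the expected welfare is at least $(1-O(\delta))\opt/\gamma$.
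\end{proposition}
\begin{proof}
Let $\eta=\delta/8$. For each item set $p_1=\eta\delta\psi/(\gamma m)$ and $p_{t+1}=p_t(1+\eta\sigma_t)$.

\emph{Stock.} On $G$, at most $k$ sales occur at prices above $\psi$, so $p_{t+1}\le\psi(1+\eta)^{k+1}$. Also $\ln(p_{t+1}/p_1)\ge\eta\Gamma_t-\eta^2\Lambda_t$, because $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. With~\eqref{eq:variation} this gives
\[
\Gamma_t\le2\Big(\frac{\ln(\psi/p_1)}{\eta}+k+1+2\eta B\Big)\le\delta B-2
\]
when $C_\delta$ is large. At most $B-2$ of the $B-1$ remaining copies are sold, so on $G$ nothing sells out.

\emph{Revenue.} For each item, $\sum_tp_t\sigma_t=(p_{\tau+1}-p_1)/\eta\ge-p_1/\eta$. Summing over items, we always have
\begin{equation}\label{eq:revenue}
\sum_tp^t(S_t)\ \ge\ \rho\sum_tp^t(M)-\delta\,\opt/\gamma.
\end{equation}

\emph{Utility.} Let $G_t$ be the event that $G$ holds and that, for every item, at most a $(1+\delta)B/n$ fraction of the $r_t$ unchosen bidders own it. Then $\Pr[\neg G_t]\le\delta^2+me^{-\delta^3B/3}\le2\delta^2$. On $G_t$, the set $O_{i_t}$ is in stock and its conditional expected price is at most $(1+\delta)(B/n)p^t(M)$. Put $\lambda=(1-\delta)/(1+\delta)$. Since $u_t\ge\lambda\one_{G_t}u_t$, inequalities~\eqref{eq:advised} and~\eqref{eq:event} give
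\[
\E[u_t]\ \ge\ \lambda(1-2\delta)\frac{\opt}{\gamma n}-\rho\,\E[p^t(M)].
\]
Sum over the $\tau\ge(1-3\delta)n$ steps and add the expectation of~\eqref{eq:revenue}. The price terms cancel, and the claim follows.
\end{proof}

\subsection{Proof of the Main Results}

The rule above needs about $\log m$ sales to climb through the range of possible prices. XOS bidders permit a faster search. An owner can skip an overpriced item, so the harm from a high price is capped by her value for that item. Appendix~\ref{app:xos} uses this to prove the following.

\begin{proposition}\label{prop:xos}
For XOS valuations and $B\ge C_\delta\log\log m$, there is a poly-time price rule under which the expected welfare is at least $(1-O(\delta))\opt/\gamma$. For XOS valuations and unit supply, a variant of the mechanism has ratio $O(\gamma\log\log m)$ in advised strategies.
\end{proposition}

Theorem~\ref{thm:prices} follows from Lemma~\ref{lem:advice} and Propositions~\ref{prop:log} and~\ref{prop:xos} by taking $\delta$ small.

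\begin{proof}[Proof of Corollary~\ref{cor:equal}]
For each fixed $\varepsilon$, the supply conditions of both theorems hold for large $m$. Theorem~\ref{thm:demand}(a) shows that number (i) is at most number (ii). Theorem~\ref{thm:prices}(a) shows that (iii) is at most (i). Finally, a mechanism with advice yields an algorithm: simulate each bidder by applying the advice to a default action. By idempotence these strategies follow advice, so (ii) is at most (iii).
\end{proof}

\section{Unit Supply beyond Subadditive}\label{sec:beyond}

For $B=1$, the reduction needs only that a bundle keep a constant fraction of its value under a small rate of random deletion. For a class closed under bundling, a good welfare algorithm forces this property. We use a theorem of Bhangale and Khot~\cite{BK22}: there is $c_0>0$ such that, for every large constant $\Delta$, maximum independent set in graphs of degree at most $\Delta$ has no randomized poly-time $(c_0\Delta/\log^2\Delta)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

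\begin{proof}[Proof of Theorem~\ref{thm:demand}(c)]
Choose a large integer $\Delta=O(\alpha\log^2(2\alpha))$ with $6\alpha<c_0\Delta/\log^2\Delta$, and let $\theta=1/(2\Delta)$. We claim that $\E[v(T(\theta))]\ge\theta v(T)$ for all $v\in\V$ and all $T$. Given the claim, Lemma~\ref{lem:planted}(ii) and Proposition~\ref{prop:reduction} with $\beta=\theta$ yield $\gamma=O(\alpha\Delta^2)$, as required.

Suppose the claim fails for some $v$ and $T$. Measure values in units of $v(T)$. Place each item of $T$ in one of $2\Delta$ blocks $X_1,\ldots,X_{2\Delta}$ uniformly and independently. Each $T\setminus X_\ell$ is distributed as $T(\theta)$, so some partition has $\sum_\ell v(T\setminus X_\ell)<1$. At least $\Delta$ of its blocks satisfy $v(T\setminus X_\ell)\le1/\Delta$; call them \emph{essential}. The valuation and the partition are fixed finite objects, which we build into the following reduction.

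Take a graph with $\nu$ vertices and degree at most $\Delta$. Create an item for each edge, and a bidder and a private item for each vertex. The bidder at a vertex has valuation $v^\pi$, where $\pi$ sends a different essential block to each incident edge and the rest of $T$ to her private item. The bidders in an independent set can all receive value $1$. So $\opt$ is at least the independence number.

Conversely, in any allocation the bidders who receive all their incident edges form an independent set $I$. Every other bidder has value at most $1/\Delta$, so the welfare is at most $|I|+\nu/\Delta$. The greedy algorithm finds an independent set of size at least $\nu/(2\Delta)$. The larger of the two sets has size at least a third of the welfare. This is a $3\alpha$-approximation in expectation, and a $6\alpha$-approximation with high probability after repetition. That contradicts~\cite{BK22}.
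\end{proof}

When valuations are given by descriptions, the complexity assumption can be dropped: if $\mathrm{NP}\subseteq\mathrm{BPP}$, then exact demand queries can be answered in randomized poly-time.

The reduction also transfers hardness from one bidder to many. Let $e(S)$ count the edges inside $S$ in a bidder's graph on the items. Welfare for such valuations has a poly-time $2$-approximation~\cite{ABDR12}. A cap on the value changes this.

\begin{corollary}
Assume the exponential time hypothesis for randomized algorithms. In unit supply, welfare for valuations $v(S)=\min\{c,e(S)\}$, each given by a graph and an integer $c$, has no poly-time constant-factor approximation.
\end{corollary}
\begin{proof}
The class is closed under renaming. Fix $v(T)$ edges inside $T$. Each survives in $T(1/2)$ with probability $1/4$, so Proposition~\ref{prop:reduction} applies with $\theta=1/2$ and $\beta=1/4$. A constant-factor algorithm would thus give a $\gamma$-oracle for a constant $\gamma$.

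Given a graph with a $\kappa$-clique, set $c=\binom\kappa2$ and price each vertex at $c/(2\gamma\kappa)$. The oracle finds $S$ with utility at least $c/(2\gamma)$. Hence $e(S)\ge c/(2\gamma)$ and $|S|\le2\gamma\kappa$. Sampling from $S$, or padding it, gives $\kappa$ vertices spanning $\Omega(c/\gamma^3)$ edges. This distinguishes graphs with a $\kappa$-clique from graphs whose $\kappa$-vertex subgraphs all have density $o(1)$. Manurangsi~\cite{Man17} shows that this violates the hypothesis.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:xos}}\label{app:xos}

We keep the notation of Section~\ref{sec:template}. For each bidder $i$, take an additive function that lies below $v_i$ and agrees with it on $O_i$. Let $q_{ij}$ be its value on $j\in O_i$ divided by $\gamma$, and let $q_{ij}=0$ for $j\notin O_i$. With $W_j=\sum_iq_{ij}$, we have $\sum_jW_j=\opt/\gamma$. Apply~\eqref{eq:advised} to the set of items $j$ in stock with $q_{i_tj}>p^t_j$. This gives
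\begin{equation}\label{eq:xos}
\E[u_t\mid\text{history before step }t,\ i_t]\ \ge\sum_{j\text{ in stock}}\big(q_{i_tj}-\min\{p^t_j,q_{i_tj}\}\big).
\end{equation}
We need revenue to cover the capped prices $\min\{p^t_j,q\}$, although the seller does not know the relevant caps $q$.

\subsection{The Price Rule}

Fix an integer $z\ge1/\delta$, depending only on $\delta$, such that
\begin{equation}\label{eq:z}
\sum_{\ell>\delta z}\frac\ell\delta\,e^{-\delta^3\ell/3}\le\delta.
\end{equation}
Let $\eta=\delta/(16z)$ and $R=\delta B/z$. Take $C_\delta$ large enough that $z\le\delta B$. Prices come from the grid $P=\{2\psi(1+\eta)^{-a}:0\le a\le N\}$, where $N$ is the least integer with $\min P\le\eta\delta\psi/(2\gamma mB)$. The candidate caps are $Q=\{q\in P:q\ge(\min P)/\eta\}$. The smallest cap satisfies
\begin{equation}\label{eq:qmin}
q_{\min}\le\frac{\delta\psi}{\gamma mB}\le\frac{\delta\,\opt}{\gamma mB}.
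\end{equation}

Each item keeps a weight $w_0$ for its stock and a weight $w_q$ for each $q\in Q$, all initially $1$. At each step while the item is in stock, define
\[
f(p)=\sum_{q\in Q}w_q\min\{p/q,1\}.
\]
Post the smallest $p_t\in P$ with $f(p_t)\ge w_0$, or $p_t=2\psi$ if there is none. Then update
\[
w_0\leftarrow w_0(1+\eta\sigma_t),\qquad w_q\leftarrow w_q\big(1-\eta\sigma_t\min\{p_t/q,1\}\big).
\]
All these numbers are rationals of polynomial bit length. Let $\rev_j=\sum_tx_tp_t$ be the revenue from item $j$.

\begin{lemma}\label{lem:rule}
Let $B\ge C_\delta\log\log m$. On the event $G$, every item $j$ lies in at most $B-2$ of the sets $S_t$. Moreover, for every real $q\ge0$,
\[
\rho\sum_t\min\{p_t,q\}\ \le\ \rev_j+R\,(2q+q_{\min}),
\]
where the sum is over the steps at which $j$ is in stock.
\end{lemma}
\begin{proof}
Let $\Phi=w_0+\sum_qw_q$. Step $t$ changes $\Phi$ by $\eta\sigma_t(w_0-f(p_t))$.

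Suppose first that $f(p_t)\ge w_0$. If $p_t=\min P$, then $f(p_t)\le\eta\Phi$ by the definition of $Q$. Otherwise $f(p_t)\le(1+\eta)f(p_t/(1+\eta))<(1+\eta)w_0$. In both cases $|w_0-f(p_t)|\le\eta\Phi$, so $\Phi$ grows by a factor of at most $1+\eta^2|\sigma_t|$.

Suppose instead that $f(p_t)<w_0$, so that $p_t=2\psi$. If the item is not bought, $\Phi$ decreases. If it is bought, the buyer is heavy and $\Phi$ grows by a factor of at most $1+\eta$. On $G$ this happens at most $k$ times. After any step $t$, therefore,
\[
\ln\Phi\le\ln(N+2)+\eta^2\Lambda_t+\eta k.
\]

For $q\in Q$, let $D_t(q)=-\sum_{t'\le t}\sigma_{t'}\min\{p_{t'}/q,1\}$. The updates give $\ln w_0\ge\eta\Gamma_t-\eta^2\Lambda_t$ and $\ln w_q\ge\eta D_t(q)-\eta^2\Lambda_t$. Using~\eqref{eq:variation}, we obtain
\[
\max\{\Gamma_t,D_t(q)\}\le A+2\eta\Gamma_t,\qquad\text{where }A=\frac{\ln(N+2)}\eta+k+4\eta B.
\]
Since $\eta\le1/4$, this gives $\Gamma_t\le2A$ and then $D_t(q)\le2A$. Now $8\eta B=R/2$ and $N=O_\delta(\log(mB))$, so $2A\le R$ when $C_\delta$ is large.

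The number of sales is thus at most $(1-\delta)B+R\le B-\delta B/2\le B-2$. For the second claim, let $q'$ be the smallest element of $Q$ that is at least $\min\{q,2\psi\}$. Then $q'\le2q+q_{\min}$ and $\min\{p_t,q\}\le\min\{p_t,q'\}$. Multiplying $D_t(q')\le R$ by $q'$ gives
\[
\rho\sum_t\min\{p_t,q'\}\le\sum_tx_t\min\{p_t,q'\}+Rq'\le\rev_j+Rq'.\qedhere
\]
\end{proof}

\subsection{Supply of Order $\log\log m$}

By Lemma~\ref{lem:rule}, nothing sells out on $G$. We multiply~\eqref{eq:xos} by $\one_G$ and bound its terms for one item $j$. By~\eqref{eq:event}, the positive terms satisfy
\begin{equation}\label{eq:positive}
\sum_t\E[\one_G\,q_{i_tj}]\ge(1-3\delta)(1-\delta)W_j\ge(1-4\delta)W_j.
\end{equation}

The negative terms need more care, because the price may depend on which owners have already arrived. Let $q_1\ge\cdots\ge q_d$ be the numbers $q_{ij}$ of the owners of $j$, where $1\le d\le B$. (If $j$ has no owner, there is nothing to bound.) Fix a step $t$. Let $y_\ell=n/r_t$ if the $\ell$th owner has not yet been chosen, and $y_\ell=0$ otherwise. Define
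\[
Z=\max_{0\le\ell\le d}\ \sum_{h\le\ell}(y_h-1-\delta).
\]
The $\ell$th partial sum is at most $\ell/\delta$. By the Chernoff bound it is positive with probability at most $e^{-\delta^3\ell/3}$. Hence $\E[(Z-z)^+]\le\delta$ by~\eqref{eq:z}.

The numbers $\min\{p_t,q_\ell\}$ are nonnegative and nonincreasing in $\ell$. Summation by parts gives
\begin{align*}
\sum_\ell y_\ell\min\{p_t,q_\ell\}
&\le(1+\delta)\sum_\ell\min\{p_t,q_\ell\}+Z\min\{p_t,q_1\}\\
&\le(1+\delta)\sum_\ell\min\{p_t,q_\ell\}+z\min\{p_t,q_1\}+(Z-z)^+W_j.
\end{align*}
The left side is $n$ times the expectation of $\min\{p_t,q_{i_tj}\}$ given the history. The coefficients of the capped prices on the right no longer depend on $t$. So we can sum over $t$ and apply Lemma~\ref{lem:rule} to each $q_\ell$. With $\rho n=(1-\delta)B$, $z\le\delta B$, and $R=\delta B/z$, this gives
\begin{align}
\sum_t\E[\one_G\min\{p_t,q_{i_tj}\}]
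&\le\frac{((1+\delta)B+z)\,\E[\rev_j+Rq_{\min}]+2R(1+\delta+z)W_j}{(1-\delta)B}+\delta W_j\notag\\
&\le(1+4\delta)\,\E[\rev_j+Bq_{\min}]+4\delta W_j.\label{eq:negative}
\end{align}
Subtract~\eqref{eq:negative} from~\eqref{eq:positive}, sum over items, and use~\eqref{eq:qmin}:
\[
\E\Big[\sum_tu_t\Big]+(1+4\delta)\,\E\Big[\sum_j\rev_j\Big]\ \ge\ (1-10\delta)\frac{\opt}\gamma.
\]
Utilities are nonnegative, so the expected welfare is at least $\frac{1-10\delta}{1+4\delta}\cdot\frac{\opt}{\gamma}$. This proves the first part of Proposition~\ref{prop:xos}.

\subsection{Unit Supply}\label{app:unit}

Fix $\delta=1/20$. Now $\opt$ and $O_1,\ldots,O_n$ refer to unit supply, and $B=\lceil C_\delta\log\log m\rceil$ is only a parameter. If $n\le B$, give $M$ to a random bidder, which is a $B$-approximation. Otherwise run the same mechanism and price rule, with two changes.
\begin{itemize}
\item After collecting the bids, toss a fair coin. On heads, carry out the auction and stop. On tails, cancel the auction, keep $\psi$, and continue.
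\item After bidder $i_t$ names $S_t$, carry out her purchase with probability $\varphi=\delta/B$ and remove those items from stock. Otherwise she receives and pays nothing. In both cases the price rule counts $S_t$ as bought.
\end{itemize}
Every action takes effect with positive probability, so Lemma~\ref{lem:advice} still holds. So do~\eqref{eq:advised}, \eqref{eq:xos}, and Lemma~\ref{lem:rule}, with $u_t$ and $\rev_j$ computed from the named sets. Condition on tails.

Fix an item $j$ with owner $i$. On $G$ it is named at most $B$ times. The probability that $G$ holds and $j$ ever leaves stock is therefore at most $\varphi B=\delta$. The owner is visited with probability at least $1-3\delta$. So, with probability at least $1-4\delta-\delta^2$, the event $G$ holds and the owner is visited while $j$ is in stock. After multiplication by $\one_G$, the positive terms for $j$ in~\eqref{eq:xos} thus total at least $(1-4\delta-\delta^2)W_j$ in expectation.

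Given any history, $i_t=i$ with probability at most $1/(\delta n)$. By Lemma~\ref{lem:rule} and $R\le\delta^2B$, the corresponding negative terms total at most
\[
\frac{\E[\rev_j+R(2W_j+q_{\min})]}{\delta(1-\delta)B}\ \le\ \E[\rev_j]+4\delta W_j+2\delta\,\E[q_{\min}].
\]
Summing over items and using~\eqref{eq:qmin},
\[
\E\Big[\sum_tv_{i_t}(S_t)\Big]=\E\Big[\sum_tu_t+\sum_j\rev_j\Big]\ge(1-8\delta-3\delta^2)\frac{\opt}\gamma\ge\frac{\opt}{2\gamma}.
\]
Tails has probability $1/2$, and each named set is then delivered with probability $\varphi$. The expected welfare is at least $\varphi\,\opt/(4\gamma)=\Omega(\opt/(\gamma\log\log m))$. This completes the proof of Proposition~\ref{prop:xos}.\qed

\section{The Reverse Reduction for Subadditive Classes}\label{app:converse}

The following argument is standard. We include it to complete the equivalence stated in the introduction.

\begin{proposition}
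If a subadditive class has a poly-time $\gamma$-oracle, then its welfare in unit supply has a poly-time $(2+\varepsilon)\gamma$-approximation.
\end{proposition}
\begin{proof}
Let $\mathrm{LP}\ge\opt$ be the value of the configuration LP. Its dual minimizes $\sum_iu_i+p(M)$ over $u,p\ge0$, subject to $u_i+p(S)\ge v_i(S)$ for all $i$ and $S$. For a target $y$, run the ellipsoid method on these constraints together with $\sum_iu_i+p(M)\le y$. At each nonnegative point that meets the target, test the sets returned by the amplified oracle. If none gives a violated constraint, then $(\gamma u,\gamma p)$ is dual feasible, and so $\mathrm{LP}\le\gamma y$.

Hence, for $y<\mathrm{LP}/\gamma$, the method proves infeasibility using polynomially many sets, with high probability. The configuration LP restricted to those sets has value above $y$. Since $\max_iv_i(M)\le\mathrm{LP}\le n\max_iv_i(M)$, we can try polynomially many targets in geometric progression. This finds a fractional solution of value at least $\mathrm{LP}/((1+\delta)\gamma)$. For subadditive valuations, Feige's rounding~\cite{Fei09} turns any such solution in poly-time into an allocation that keeps a $1/2-\delta$ fraction of its value in expectation. Taking $\delta$ small completes the proof.
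\end{proof}

\end{document}
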